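# A Stronger Lower Bound on Replication Rate for Hamming Distance 1, with Matching Algorithms in Two Ranges of Reducer Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to find all pairs of $b$-bit strings at Hamming distance 1 in one round of map-reduce, when a reducer may receive at most $q$ strings. Afrati, Das Sarma, Salihoglu and Ullman proved that the replication rate is at least $b/\log_2 q$. Write this number as $k+\theta$, with $k$ an integer and $0\le\theta<1$. We raise the bound to
$$k+\frac{C\theta}{1+(C-1)\theta},$$
where $C=2.818\ldots$ for every $q$, and $C=3$ when $q$ is a power of 2. Neither constant can be increased. For powers of 2 with $\log_2q\le\sqrt b/3$, we give an algorithm within an additive $3/k$ of the new bound; it meets the bound exactly whenever the bound is a dyadic rational. When $\log_2q/\sqrt b\to\infty$, the bound holds, up to an additive $o(1)$, with a larger constant $C\approx5.495$. We match that bound to within $o(1)$ if also $\log_2q=o(b^{2/3})$.

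## 1 Introduction

We work in the model of one-round map-reduce introduced by Afrati, Das Sarma, Salihoglu and Ullman [1]. It describes an algorithm by two numbers. The *reducer size* $q$ limits how many inputs meet in one place. The *replication rate* $r$ counts the copies made of an average input.

### 1.1 The Tradeoff for Hamming Distance 1

The main theorem of [1] says that finding pairs of $b$-bit strings at distance 1 requires $r\ge b/\log q$. (Throughout, $\log$ has base 2 and $\ln$ has base $e$.) When $q=2^L$, the Splitting algorithm [1, 2] cuts the bit positions into segments of length at most $L$ and achieves $r=\lceil b/L\rceil$. The two bounds agree when $L$ divides $b$. Between these points, one bound is a hyperbola and the other is a staircase.

We show that the hyperbola is attained nowhere else, and in two wide ranges of $q$ we find the curve that replaces it. For instance, let $b/L=k+\frac12$. The optimal rate is exactly $k+\frac34$ if $L\le\sqrt b/3$. It approaches about $k+0.846$ if $\sqrt b\ll L\ll b^{2/3}$. At $L=2b/3$, the asymptotic lower bound rises from $1.5$ to about $1.846$.

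The proof in [1] uses only the average number of neighbors an input finds at a reducer. But an input sent to fewer than $b/\log q$ reducers must find more than $\log q$ neighbors at one of them. We prove that a reducer pays for each such surplus neighbor with several missing neighbors among its other inputs.

### 1.2 Outline of the Paper

- We recall the model and give a weighted version of its recipe for lower bounds (Section 2).
- We prove a sharp bound on weighted degrees inside a reducer, deduce the main lower bound, and match it for small powers of 2 (Section 3).
- We treat reducers with $\log q\gg\sqrt b$, where the constant in the tradeoff changes (Section 4).

### 1.3 Related Work

The lemma behind the bound of [1] is a form of the edge-isoperimetric inequality for the cube [7, 8]. The exact form gives $r\ge b/\bar d(q)$, where $\bar d(q)$ is the largest average degree of a set of at most $q$ strings. For small $q$ that are not powers of 2, this can exceed our bound. However, $\bar d(q)\ge\lfloor\log q\rfloor$. It therefore adds nothing to [1] for powers of 2, and only $o(1)$ when $\log q\gg\sqrt b$.

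Later work on this join improved the bounds for distances greater than 1. It used covering codes [3], random coverings by balls [5], and isoperimetry in powers of the cube [10]. These papers do not improve the tradeoff of [1] at distance 1.

The inequalities closest to ours are those of Talagrand [11], Kahn and Park [9], and Durcik, Ivanisvili, Roos and Xie [6]. They bound moments of the number of neighbors a point has *outside* a set. We compare the number of neighbors inside the set with the logarithm of its size, however small the set is relative to the cube.

Induction on a coordinate is the standard method in this area, and [9, 11] carry a variance term through the induction, as we do in Lemma 4.1. Our first algorithm uses the syndromes of the Hamming code. The others cut Hamming balls out of the cube, an idea used by Balogh, Mészáros and Wagner [4] to construct vertex separators.

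## 2 The Model

### 2.1 Mapping Schemas

The inputs are the strings of $\{0,1\}^b$. Two strings at distance 1 are *neighbors* and form an *edge*. Let $q$ be an integer with $2\le q\le2^b$. A *mapping schema* is a family of sets $A_1,\dots,A_p$ of strings, called *reducers*, such that:

1. Each reducer has at most $q$ members.
2. Each edge is contained in some reducer.

Its replication rate is $r=2^{-b}\sum_i|A_i|$. We write $r^*(b,q)$ for the least possible rate. For a set $A$, let $d_A(x)$ be the number of neighbors of $x$ in $A$. For a weight function $w$, let $w(A)=\sum_{x\in A}w(x)$.

**Example 2.1.** Let $b=5$ and $q=4$. The bound of [1] is $5/2$, and Splitting has rate 3. Call a string together with three of its neighbors a *claw*. On the first three bits, the claws centered at $000$ and $111$ cover all edges except those of a hexagon. Divide the hexagon into two perfect matchings. Use these reducers:

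- each claw, with bits 4 and 5 fixed in any way (8 reducers);
- each edge of the first matching, with bit 4 free and bit 5 fixed (6 reducers);
- each edge of the second matching, with bit 5 free and bit 4 fixed (6 reducers);
- the subcubes $000{*}{*}$ and $111{*}{*}$.

Every edge is covered, and $r=22\cdot4/32=11/4$. Theorem 3.3 will show that this is optimal.

### 2.2 A Weighted Recipe for Lower Bounds

For $C\ge1$, an integer $k\ge0$, and $0\le\theta<1$, define
$$F_C(k+\theta)=k+\frac{C\theta}{1+(C-1)\theta}.$$
This function is continuous and increasing, with slope at most $C$. Also $|F_C-F_{C'}|\le|C-C'|$. We have $F_1(y)=y$, and $F_C(y)$ increases strictly with $C$ unless $y$ is an integer. The recipe of [1] corresponds to $C=1$ in the next lemma.

**Lemma 2.2.** *Let $C\ge1$ and $D>0$. Suppose every reducer $A$ of a mapping schema satisfies*
$$\sum_{x\in A}w(x)d_A(x)\le D\,w(A)\qquad\text{for all }w:A\to\{1,C\}.$$
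*Then $r\ge F_C(b/D)$.*

**Proof.** Let $y=b/D=k+\theta$, and let $N(x)$ be the number of reducers containing $x$. Give $x$ weight $C$ if $N(x)\le k$, and weight 1 otherwise. All edges at $x$ are covered, so $\sum_{A\ni x}d_A(x)\ge b$. Summing the hypothesis over the reducers gives
$$\sum_xw(x)\,(N(x)-y)\ge0.\tag{1}$$
The summand is $\phi(N(x))$, where $\phi(N)=\min\{C(N-y),\,N-y\}$. This function is concave, with $\phi(k)=-C\theta$ and $\phi(k+1)=1-\theta$. At every integer it therefore lies on or below the line through those two points:
$$\phi(N)\le\bigl(1+(C-1)\theta\bigr)\bigl(N-F_C(y)\bigr).$$
Substituting into (1) shows that the average of $N(x)$ is at least $F_C(y)$. ∎

### 2.3 Our Results

Let $h(t)=-t\log t-(1-t)\log(1-t)$, and define
$$c_0=\frac{2\log(3/2)}{\log(4/3)},\qquad 
c_1=\min_{0<t<1/2}\frac{(1-2t)(h(t)-t)}{t(1-h(t))},\qquad 
c_2=\min_{0<t<1/2}\frac{(1-2t)h(t)}{t(1-h(t))}.$$
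The standard inequality $h(t)\ge4t(1-t)$ shows that both ratios are at least $2+1/(1-2t)$. They also tend to infinity as $t\to0$. Hence the minima exist, and $c_2>c_1>3$. Numerically, $c_0=2.818\ldots$, $c_1\approx5.495$ and $c_2\approx7.057$. No proof uses the last two values.

Table 1 collects the bounds. In it $y=b/\log q$, and $f\ll g$ means $f/g\to0$.

| Reducer size | Lower bound on $r^*$ | Upper bound on $r^*$ |
|---|---|---|
| any $q$ | $F_{c_0}(y)$ (Thm. 3.3) | $\lceil b/\lfloor\log q\rfloor\rceil$ (Splitting) |
| $q=2^L$ | $F_3(y)$ (Thm. 3.3) | $\lceil y\rceil$ (Splitting) |
| $q=2^L$, $L\le\sqrt b/3$ | $F_3(y)$ (Thm. 3.3) | $F_3(y)+3/\lfloor y\rfloor$ (Thm. 3.5) |
| $\sqrt b\ll\log q\ll b^{2/3}$ | $F_{c_1}(y)-o(1)$ (Thm. 4.2) | $F_{c_1}(y)+o(1)$ (Thm. 4.4) |
| $\sqrt b\ll\log q\ll b$ | $F_{c_1}(y)-o(1)$ (Thm. 4.2) | $F_{c_2}(y)+o(1)$ (Thm. 4.4) |
| $b\to\infty$, $y$ tends to a noninteger | $F_{c_1}(y)-o(1)$ (Thm. 4.2) | $\lceil y\rceil-\Omega(1)$ (Thm. 4.5) |

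*Table 1: Bounds on replication rate. The lower bound of [1] is $y$ in every row.*

## 3 The Hamming-Distance-1 Problem

### 3.1 Bounding Weighted Degrees

We bound the weighted degree of a set by splitting it along a coordinate. To get the sharp constant, we choose the coordinate using the following lemma.

**Lemma 3.1.** *Let $A$ be a set of $n\ge1$ strings of length at least 3, and let $u:A\to[0,1]$. For $i=1,2,3$, define $t_i,\beta_i,\gamma_i$ as follows:*

- *$t_in$ is the number of $x\in A$ with $x_i=1$;*
- *$\beta_in$ is the sum of $u(x)$ over those $x$;*
- *$\gamma_in$ is the sum of $u(x)$ over the $x\in A$ with $x_i=0$ whose neighbor in coordinate $i$ is in $A$.*

*Then $\gamma_i\le\beta_i+(1+t_i)/5$ for some $i$.*

**Proof.** Let $j(x)$ be the number of 1's among the first three bits of $x$. Let $\operatorname{up}(x)$ count the members of $A$ obtained from $x$ by changing one of these bits from 0 to 1. The sum of the three desired inequalities, multiplied by $n$, is
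$$\sum_{x\in A}u(x)\bigl(\operatorname{up}(x)-j(x)\bigr)\le\sum_{x\in A}\frac{3+j(x)}5.\tag{2}$$
It suffices to prove (2) within each subcube where only the first three bits vary. Let $a_j$ be the number of members of $A$ in this subcube with $j(x)=j$.

The string with $j=0$ contributes at most $a_0a_1$ to the left side. A string with $j=1$ contributes at most 1, and contributes a positive amount only if both its upper neighbors are in $A$. There are at most $\binom{a_2}2\le a_2$ such strings. The other terms are not positive.

Since $a_0\le1$ and $a_1\le3$, we have $a_0a_1\le(3a_0+4a_1)/5$. So the left side is at most $(3a_0+4a_1+5a_2)/5$, which is at most the right side. ∎

A path on three strings prevents us from using $\log|A|$ as the bound when weights are as large as 3. We therefore allow functions that differ slightly from the logarithm between powers of 2. Put $\sigma=2/(5\ln(4/3))=1.3904\ldots$. Call $\Lambda:(0,\infty)\to\mathbb R$ *admissible* if $\Lambda(1)=0$, if $\Lambda(2x)=\Lambda(x)+1$, and if
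$$\sigma\ln v\ \le\ \Lambda(vx)-\Lambda(x)\ \le\ \min\Bigl\{1.48\ln v,\ \frac{3(v-1)}{v+1}\Bigr\}\qquad(x>0,\ 1\le v\le2).\tag{3}$$
By iteration, the left inequality holds for all $v\ge1$. In particular, $\Lambda$ is increasing.

We use two admissible functions. To check them, note that $3(v-1)/(v+1)=3\tanh(\frac12\ln v)$ is concave in $\ln v$ for $v\ge1$. It takes the values $0,\frac35,1$ at $v=1,\frac32,2$.

1. The function $\log x$ is admissible, by this concavity and because $\sigma<1/\ln2<1.48$.
2. Let $\Lambda_3(2^j)=j$ and $\Lambda_3(\frac32\cdot2^j)=j+\frac35$ for all integers $j$, and interpolate linearly in $\ln x$. The slopes alternate between $3/(5\ln(3/2))=1.4797\ldots$ and $\sigma$. The steeper piece comes first in $[1,2]$, so $\Lambda_3(vx)-\Lambda_3(x)\le\Lambda_3(v)$ for $1\le v\le2$. Concavity gives $\Lambda_3(v)\le3(v-1)/(v+1)$. Thus $\Lambda_3$ is admissible.

**Lemma 3.2.** *Let $\Lambda$ be admissible, let $1\le C\le3$, and suppose $\Lambda(3)\ge(2C+2)/(C+2)$. For every nonempty set $A$ of strings and every $w:A\to[1,C]$,*
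$$\sum_{x\in A}w(x)d_A(x)\le\Lambda(|A|)\,w(A).$$

**Proof.** We use induction on $n=|A|$.

Suppose first that at most two coordinates vary on $A$. If $n$ is 1, 2 or 4, every degree is at most $\log n=\Lambda(n)$. If $n=3$, then $A$ is a path, and its weighted average degree is at most $(2C+2)/(C+2)\le\Lambda(3)$.

Otherwise, choose three coordinates that vary on $A$. Complement them as needed so that each equals 1 on at most half of $A$. Apply Lemma 3.1 with $u=(w-1)/2$. We get a coordinate whose parameters satisfy
$$0<t\le\tfrac12,\qquad0\le\gamma\le t,\qquad\beta\ge\max\{0,\ \gamma-(1+t)/5\}.\tag{4}$$
Split $A$ along it into $A_0$ and $A_1$, of sizes $(1-t)n$ and $tn$. Then $w(A_1)=(t+2\beta)n$ and $w(A_0)\ge(1-t+2\gamma)n$.

The edges between $A_0$ and $A_1$ form a matching. Their ends in $A_1$ weigh at most $w(A_1)$, and their ends in $A_0$ weigh at most $(t+2\gamma)n$. By induction, and since $\Lambda(tn)+1=\Lambda(2tn)$,
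$$\sum_{x\in A}w(x)d_A(x)\le w(A_0)\Lambda((1-t)n)+w(A_1)\Lambda(2tn)+(t+2\gamma)n.$$
Put $X=\Lambda(n)-\Lambda((1-t)n)$ and $Y=\Lambda(n)-\Lambda(2tn)$, so that $0\le X\le1$ and $Y\ge0$. It remains to prove
$$(1-t+2\gamma)X+(t+2\beta)Y-t-2\gamma\ge0.\tag{5}$$
We may replace $\beta$ by its lower bound in (4). The left side is then nonincreasing in $\gamma$ up to $(1+t)/5$, and affine from there on. So we need only check $\gamma=t$ and, when $t\ge\frac14$, also $\gamma=(1+t)/5$.

*Case 1: $t\le\frac14$.* With $\gamma=t$ and $\beta=0$, inequality (5) reads $(1+t)X+tY\ge3t$. From (3),
$$X\ge\sigma\ln\frac1{1-t},\qquad Y=1+\Lambda(n)-\Lambda(4tn)\ge1+\sigma\ln\frac1{4t}.$$
It is therefore enough that
$$\frac{1+t}t\ln\frac1{1-t}+\ln\frac1{4t}\ge\frac2\sigma.$$
Equality holds at $t=\frac14$. The first term equals $1+\sum_{j\ge1}(\frac1j+\frac1{j+1})t^j$, whose derivative is at most $2/(1-t)<1/t$. Thus the left side decreases on $(0,\frac14]$, and the inequality follows.

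*Case 2: $t\ge\frac14$.* Put $z=1-2t\in[0,\frac12]$ and $Z=1-X=\Lambda((1+z)n)-\Lambda(n)$. For $\gamma=(1+t)/5$ and $\gamma=t$, ten times the left side of (5) is, respectively,
$$E_1=10z+5(1-z)Y-(11+3z)Z,\qquad E_2=10z+(9-13z)Y-(15-5z)Z.$$
Note that $1-Y=\Lambda((2-2z)n)-\Lambda(n)$. So (3) gives $Z\le3z/(2+z)$ and $Y\ge4z/(3-2z)$. Substituting,
$$E_1\ge\frac{z(1-2z)(1+11z)}{(2+z)(3-2z)},\qquad E_2\ge\frac{3z(1-2z)(17z-1)}{(2+z)(3-2z)}.$$
This settles everything except $E_2$ for $z<1/17$. There we use the other parts of (3), which give $Y\ge1.39z$ and $Z\le1.48\ln(1+z)\le1.48z(1-z/3)$. Since $(15-5z)(1-z/3)\le15-9z$,
$$E_2\ge z\bigl(10+1.39(9-13z)-1.48(15-9z)\bigr)=z(0.31-4.75z)\ge0.$$
This proves (5) and completes the induction. ∎

### 3.2 The Lower Bound

**Theorem 3.3.** *Every mapping schema for $b$-bit strings with reducer size $q$ has*
$$r\ge F_{c_0}(b/\log q).$$
*If $q=2^L$ and $b=kL+s$ with $0\le s<L$, then*
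$$r\ge F_3(b/L)=k+\frac{3s}{L+2s}.$$

**Proof.** The constant $c_0$ solves $(2C+2)/(C+2)=\log3$. So Lemma 3.2 applies with $\Lambda=\log$ and $C=c_0$. Lemma 2.2 with $D=\log q$ gives the first bound.

Since $\Lambda_3(3)=8/5$, Lemma 3.2 also applies with $\Lambda=\Lambda_3$ and $C=3$. If $|A|\le2^L$, then $\Lambda_3(|A|)\le L$. Lemma 2.2 with $D=L$ gives the second bound. ∎

It follows that the bound of [1] is attained only if $b/\log q$ is an integer, that is, only if $q=2^L$ and $L$ divides $b$.

Neither constant can be increased. For 3, this follows from Example 2.1. For $c_0$, take $b=2$ and $q=3$. The reducers $\{00,01,11\}$ and $\{00,10,11\}$ give $r=3/2=F_{c_0}(2/\log3)$.

### 3.3 Padding a Small Schema

All our algorithms generalize Example 2.1. We cover the edges of a small *core* cube by pieces of various sizes. We then use the remaining bits to fill the pieces out to full reducers.

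**Lemma 3.4.** *Suppose every edge of $\{0,1\}^n$, where $n\le b$, lies in some member of a family of sets, called pieces. Each piece $H$ has an integer rank $\ell(H)\le L$ with $|H|\le2^{\ell(H)}$. It also has a set $U(H)$ of $L-\ell(H)$ of the other $b-n$ coordinates, and intersecting pieces have disjoint sets $U(H)$.*

*Put $\operatorname{load}(v)=\sum_{H\ni v}\ell(H)$. Then some mapping schema with reducer size $2^L$ sends each string with core part $v$ to exactly*
$$\left\lceil\frac{b-n+\operatorname{load}(v)}L\right\rceil$$
*reducers.*

**Proof.** For each piece $H$, let the core part range over $H$, let the bits of $U(H)$ be free, and fix all other bits. Make one reducer for each way of fixing them. These reducers cover all edges in core coordinates. Over a core string $v$, they also cover all edges in the coordinates of $U(H)$, for each $H\ni v$.

There remain $b-n-\sum_{H\ni v}(L-\ell(H))$ coordinates at $v$. Apply Splitting to them, with the core part fixed at $v$. The number of reducers containing a string over $v$ is the number of pieces at $v$ plus the number of segments. That sum is the stated ceiling. ∎

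If the pieces can be given $\chi$ colors so that pieces of one color are disjoint, we can reserve separate padding bits for each color. In particular, the sets $U(H)$ exist when $b\ge n+\chi L$.

### 3.4 Matching Upper Bound for Small Reducers

**Theorem 3.5.** *Let $q=2^L$, $b\ge9L^2$ and $k=\lfloor b/L\rfloor$. Then*
$$F_3(b/L)\le r^*(b,q)<F_3(b/L)+\frac3k.$$
*Equality holds on the left if and only if $F_3(b/L)$ is a dyadic rational.*

**Proof.** The lower bound is Theorem 3.3. Every replication rate is a multiple of $2^{-b}$, which proves "only if." Write $b=kL+s$. If $s=0$, use Splitting. Otherwise, put
$$\delta=\frac{L-s}{L+2s},\qquad\text{so that}\quad F_3(b/L)=k+1-\delta.$$
Let $M$ be the largest power of 2 not exceeding $2k/3$. Since $k\ge9L$, we have $M>k/3\ge3L$ and $M+3L\le k$.

1. **The core.** Let $G$ be the binary vector space with $M$ elements. Index $n=M-1$ core coordinates by the nonzero elements of $G$. The *syndrome* of a core string is the sum of the indices of its 1's. All syndromes are equally frequent. Each string has exactly one neighbor with each syndrome other than its own.

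2. **Centers and leaves.** Choose $T\subset G$ of size $\tau=\lfloor\delta M\rfloor$. Then $M-\tau\ge3sM/(L+2s)\ge3s$. Arrange $G\setminus T$ in a circle, and assign successive runs of $3s$ elements to the members of $T$. Each element of $G\setminus T$ lies in at most $\lceil3s\tau/(M-\tau)\rceil\le L-s$ runs.

3. **The pieces.** Cut each run into $s$ triples. A string with syndrome $a\in T$ becomes the center of $s$ claws, whose leaves have the syndromes in the triples of $a$. These claws share no edges, and each has rank 2. Every remaining edge is a piece of rank 1.

4. **Padding.** Color the single edges by coordinate, using $n$ colors. A claw meets fewer than $3L$ other claws, so $3L$ further colors suffice for the claws. We need $n(L-1)+3L(L-2)$ padding bits. This is at most $b-n$, because $(n+3L)L\le kL\le b$.

5. **Replication rate.** A center has load $2s+(n-3s)=n-s$. By Lemma 3.4, strings over it go to $k$ reducers. Any other core string is a leaf of $j\le L-s$ claws and has load $n+j$. Strings over it go to at most $k+1$ reducers.

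Hence $r\le k+1-\tau/M<F_3(b/L)+3/k$. If $\delta$ is dyadic, its denominator in lowest terms is a power of 2 less than $3L$, and so divides $M$. Then $\tau/M=\delta$, and the lower bound is met. ∎

## 4 Larger Reducers

A padded claw gives its center just one neighbor more than $L$. An input sent to $k$ reducers needs $s$ surplus neighbors in all, so claws cannot supply them once $s$ is much larger than $k$. This happens when $L$ passes $\sqrt b$. We now show that large surpluses cost more per neighbor, and that Hamming balls determine their price.

### 4.1 A Stronger Lower Bound

**Lemma 4.1.** *Let $1<C<c_1$. Put $\eta=(c_1-C)/(c_1-1)$ and $K=2(C-1)^3/\eta^2$. Let $A$ be a nonempty set of strings, in which a fraction $p$ have weight $C$ and the rest have weight 1. Then*
$$\sum_{x\in A}w(x)d_A(x)\le w(A)\log|A|+K|A|\,p(1-p).$$

**Proof.** We use induction on $n=|A|$; the case $n=1$ is immediate. Split $A$ along any varying coordinate into $A_0$ and $A_1$, of sizes $(1-t)n$ and $tn$, where $0<t\le\frac12$. Let $p_j$ be the fraction of $A_j$ with weight $C$, and put $w_j=1+(C-1)p_j$.

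The ends of the crossing edges weigh at most $n\bigl(tw_1+t+(C-1)\min\{(1-t)p_0,t\}\bigr)$. Also,
$$p(1-p)=(1-t)p_0(1-p_0)+tp_1(1-p_1)+t(1-t)(p_0-p_1)^2.$$
So the induction step follows if $\Delta+Kt(1-t)(p_0-p_1)^2\ge0$, where
$$\Delta=(1-t)w_0\log\frac1{1-t}+tw_1\log\frac1{2t}-t-(C-1)\min\{(1-t)p_0,t\}.$$
We shall use
$$(1-t)\log\frac1{1-t}\ge t.\tag{6}$$
This holds because the left side is concave and there is equality at $0$ and $\frac12$.

Let $\Delta_0(C)$ be the value of $\Delta$ with $p_1$ replaced by $p_0$:
$$\Delta_0(C)=(1+(C-1)p_0)(h(t)-t)-t-(C-1)\min\{(1-t)p_0,t\}.$$
By (6), $\Delta_0(1)=h(t)-2t\ge t\log\frac1{2t}$.

We claim that $\Delta_0(c_1)\ge0$. Put $\lambda=t/(1-t)$. As a function of $p_0$, the quantity $\Delta_0(c_1)$ is affine on $[0,\lambda]$ and nondecreasing on $[\lambda,1]$. At $p_0=0$ it is $h(t)-2t\ge0$. At $p_0=\lambda$ it is
$$(1-\lambda)(h(t)-t)-c_1\lambda(1-h(t)).$$
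This vanishes for $t=\frac12$, and is nonnegative otherwise by the definition of $c_1$. The claim follows.

Since $\Delta_0$ is affine in $C$, we get $\Delta_0(C)\ge\eta\,t\log\frac1{2t}$. Therefore
$$\Delta\ge\bigl(\eta-(C-1)(p_0-p_1)\bigr)\,t\log\frac1{2t}.$$
If $p_0-p_1\le\eta/(C-1)$, we are done. Otherwise, $Kt(1-t)(p_0-p_1)^2\ge(C-1)t$, while (6) gives $\Delta\ge-(C-1)t$. ∎

**Theorem 4.2.** *If $\log q/\sqrt b\to\infty$, then $r^*(b,q)\ge F_{c_1}(b/\log q)-o(1)$.*

**Proof.** Fix $C$ with $1<C<c_1$. Since $|A|p(1-p)\le w(A)/4$, Lemma 4.1 lets us apply Lemma 2.2 with $D=\log q+K/4$. The slope of $F_C$ is at most $C$, so
$$r^*(b,q)\ge F_C(b/\log q)-\frac{CKb}{4\log^2q}.$$
The last term tends to 0. Now let $C$ approach $c_1$. ∎

As $c_1>3$, this theorem shows that the restriction $L=O(\sqrt b)$ in Theorem 3.5 cannot be dropped.

### 4.2 Packing Hamming Balls

In the remaining algorithms, large subsets of balls take the place of claws. For a set $I$, let $\partial I$ be the set of strings outside $I$ that have a neighbor in $I$.

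**Lemma 4.3.** *Fix $0<t<\frac12$ and $0<\mu<1$, and put $\lambda=t/(1-t)$. For large $m$ there is a random set $I\subseteq\{0,1\}^m$ with the following properties. The set $I\cup\partial I$ is partitioned into cells of size at most $2^{h(t)m}$, and every edge with an end in $I$ lies within a cell. Moreover, as $m\to\infty$,*
$$2^{-m}\,\mathbb E|I|\ge\mu(1-\mu)\lambda^2-o(1),\qquad 2^{-m}\,\mathbb E|I\cup\partial I|\le\mu\lambda+o(1),$$
$$2^{-m}\,\mathbb E\sum_{x\notin I}d_I(x)\ge\bigl(\mu(1-\mu)\,t\lambda(1-\lambda)-o(1)\bigr)m.$$

**Proof.** Let $\rho=\lfloor tm\rfloor$, and let $V(j)$ be the size of a ball of radius $j$. Recall that $V(\rho)\le2^{h(t)m}$. The ratio $\binom m{j-1}/\binom mj$ increases with $j$ and tends to $\lambda$ when $j=tm+O(1)$. Consequently,
$$\frac{V(\rho)}{V(\rho+1)}\to\lambda,\qquad\frac{V(\rho-1)}{V(\rho+1)}\to\lambda^2,\qquad\frac{\binom m\rho}{V(\rho+1)}\to\lambda(1-\lambda).$$

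Make each string a *center* independently with probability $\pi=\mu/V(\rho+1)$. Put $x$ in $I$ if exactly one center lies within distance $\rho+1$ of $x$, and that center lies within distance $\rho-1$. The cell of a center consists of its members of $I$ and all their neighbors.

A cell lies in a ball of radius $\rho$. Two members of $I$ at distance at most 2 have the same center, so the cells are disjoint.

A given string is in $I$ with probability at least $(1-\mu)\pi V(\rho-1)$. It is in a cell with probability at most $\pi V(\rho)$. These facts give the first two estimates.

Finally, a member of $I$ at distance $\rho-1$ from its center has $m-\rho+1$ neighbors at distance $\rho$ from that center, and none of them is in $I$. The expected number of edges leaving $I$ is therefore at least
$$2^m(1-\mu)\pi\binom m{\rho-1}(m-\rho+1)=2^m(1-\mu)\pi\rho\binom m\rho.\qquad∎$$

### 4.3 Upper Bounds for Intermediate Reducers

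**Theorem 4.4.** *Suppose $\log q/\sqrt b\to\infty$.*

*(a) If $\log q=o(b^{2/3})$, then $r^*(b,q)=F_{c_1}(b/\log q)+o(1)$.*

*(b) If $\log q=o(b)$, then $r^*(b,q)\le F_{c_2}(b/\log q)+o(1)$.*

**Proof.** By Theorem 4.2, only the upper bounds need proof. Let $L=\lfloor\log q\rfloor$ and $b=kL+s$, with $0\le s<L$. Since $b/L-b/\log q\to0$, we may use reducers of size $2^L$. Passing to a subsequence, assume $s/L\to\theta$. If $\theta=1$, Splitting suffices, so assume $\theta<1$.

We prove (a) first. Let $m=\lceil\sqrt L\rceil$. The hypothesis gives $m=o(k)$ and $L/m=o(k)$. Fix $C>c_1$, let $t$ attain the minimum defining $c_1$, and put $\ell=\lceil h(t)m\rceil$.

**1. Choosing a packing.** For $I$ as in Lemma 4.3 and $x\notin I$, let $f(x)=\ell\,\mathbf 1[x\in\partial I]-d_I(x)$. Define the gain and the loss by
$$g=2^{-m}(m-\ell)|I|,\qquad g'=2^{-m}\sum_{x\notin I}f(x).$$
Lemma 4.3 bounds $\liminf\mathbb E[Cg-g']/(\mu\lambda m)$ from below by a quantity that tends, as $\mu\to0$, to
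$$C\lambda(1-h(t))-(1-\lambda)(h(t)-t)>0.$$
So, with $\mu$ small and fixed, there is a constant $\kappa>0$ such that for each large $m$ some outcome has $Cg-g'\ge\kappa m$. Fix such an $I$. Both $g$ and $-g'$ are at most $m|I|/2^m$, so $|I|/2^m\ge\kappa/(C+1)$. Thus
$$g=\Theta(m),\qquad g'\le Cg.\tag{7}$$

**2. The core.** Fix $\delta$ with $0<\delta<(1-\theta)/(1+(C-1)\theta)$. We can then fix $\theta'>\theta$ with
$$\delta C\theta'<(1-\delta)(1-\theta).\tag{8}$$
The core consists of $P=\lceil\theta'L/((1-\delta)g)\rceil=O(L/m)$ blocks of $m$ bits, so it has $n=Pm=O(L)$ bits. The *pattern* of a core string $v=(v_1,\dots,v_P)$ is the vector $(\mathbf 1[v_j\in I])_{j\le P}$. Mark each vector of $\{0,1\}^P$ independently with probability $\delta$.

A *$j$-fiber* is a subcube obtained by fixing every block except block $j$. It determines all bits of the pattern except bit $j$. Call the fiber *active* if setting that bit to 1 gives a marked pattern and setting it to 0 gives an unmarked one.

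**3. The pieces.** There are three kinds.

- Each inactive $j$-fiber is a piece of rank $m$ and color $j$.
- In an active $j$-fiber, the copy of each cell is a piece of rank $\ell$ and color $j$.
- For $1\le i\le m$, let $J_i(v)$ be the set of $j$ such that the $j$-fiber through $v$ is active, and neither $v_j$ nor its neighbor in bit $i$ is in $I$. Form a subcube through $v$ by freeing bit $i$ of every block in $J_i(v)$. It is a piece of rank $|J_i(v)|$ and color $P+i$.

Flipping a free bit in a piece of the third kind changes neither the pattern nor $J_i(v)$. So the pieces of color $P+i$ partition the core.

The first kind covers the edges in inactive fibers. In active fibers, the second kind covers the edges that meet the copy of $I$, and the third kind covers the others. For large $b$, all ranks are at most $L$, and $n+(P+m)L=o(kL)$. Hence Lemma 3.4 applies.

Adding up ranks gives $\operatorname{load}(v)=n+\sum_jZ_j$. Here $Z_j=0$ if the $j$-fiber through $v$ is inactive. If it is active, then $Z_j=\ell-m$ when $v_j\in I$, and $Z_j=f(v_j)$ when $v_j\notin I$. A string over $v$ therefore goes to $k+\lceil W\rceil$ reducers, where
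$$W=\frac1L\Bigl(s+\sum_jZ_j\Bigr).$$

**4. Replication rate.** Choose $v$ uniformly, and condition on whether its pattern is marked. The blocks $v_j$ and the marks of the $P$ neighboring patterns remain independent, with their original distributions.

- If the pattern is marked, the $j$-fiber is active exactly when $v_j\in I$ and the $j$th neighboring pattern is unmarked. The $Z_j$ are independent, each with mean $-(1-\delta)g$. So $\mathbb EW=\theta-\theta'+o(1)$.
- If the pattern is unmarked, the $j$-fiber is active exactly when $v_j\notin I$ and the $j$th neighboring pattern is marked. The $Z_j$ are independent, each with mean $\delta g'$. By (7), $\mathbb EW\le\theta+\delta C\theta'/(1-\delta)+o(1)$.

Put $a=0$ in the first case and $a=1$ in the second. By $\theta'>\theta$ and (8), there is a constant $\varepsilon>0$ such that $\mathbb EW\le a-\varepsilon$ for large $b$. Since $|Z_j|\le m$, we have $\operatorname{Var}W\le Pm^2/L^2=o(1)$. Chebyshev's inequality gives
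$$\mathbb E\lceil W\rceil\le a+\sum_{i\ge0}\Pr(W>a+i)\le a+\sum_{i\ge0}\frac{\operatorname{Var}W}{(\varepsilon+i)^2}=a+o(1).$$
Thus some marking has $r\le k+1-\delta+o(1)$. Let $\delta$ approach its upper limit, and then let $C$ approach $c_1$. This proves (a).

For (b), take $m=\lceil L/\sqrt k\rceil$. Since $k\to\infty$ and $k=o(L)$, we have $m\to\infty$, $m=o(L)$ and $L/m=o(k)$. Take $C>c_2$, and let $t$ attain $c_2$.

Replace the third kind of piece by the complement of the copy of $I$ in each active $j$-fiber, with rank $m$ and color $P+j$. There are now $2P=o(k)$ colors. The formula for the load holds with $f(x)=\ell\,\mathbf 1[x\in\partial I]$. The limit in Step 1 becomes $C\lambda(1-h(t))-(1-\lambda)h(t)$, which is positive. The rest of the proof is unchanged. ∎

### 4.4 An Algorithm for Large q

The weight-based algorithms of [1] reach rates below 2 when $\log q$ is very close to $b$. The next theorem does so, for large $b$, throughout $\log q\ge(\frac12+\varepsilon)b$. It also improves on Splitting inside every other step of the staircase.

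**Theorem 4.5.** *Suppose $b\to\infty$ and $b/\log q\to k+\theta$, where $k\ge1$ is a fixed integer and $0<\theta<1$. Let $t_0\in(0,\frac12)$ satisfy $h(t_0)=1-\theta$. Then*
$$r^*(b,q)\le k+1-\frac14\Bigl(\frac{t_0}{1-t_0}\Bigr)^2+o(1).$$

**Proof.** Let $L=\lfloor\log q\rfloor$ and $b=kL+s$, so that $s/L\to\theta$. Fix $t\in(0,t_0)$. Apply Lemma 4.3 with $\mu=\frac12$ to a core of $L$ bits, and choose an outcome in which $I$ has density at least $\lambda^2/4-o(1)$.

For large $b$, each cell has size at most $2^{L-s}$. Give the cells rank $L-s$, and pad them all with the same $s$ bits. Add the complement of $I$ as one piece of rank $L$, with no padding.

Members of $I$ have load $L-s$, and other core strings have load at most $2L-s$. By Lemma 3.4, strings over $I$ go to $k$ reducers, and the rest go to at most $k+1$. Now let $t$ approach $t_0$. ∎

## 5 Summary

Giving extra weight to the inputs with few copies raises the bound $b/\log q$ at every point where it is not an integer. For powers of 2 with $\log q\le\sqrt b/3$, the tradeoff is $F_3(b/\log q)$ to within $3/\lfloor b/\log q\rfloor$. For $\sqrt b\ll\log q\ll b^{2/3}$, it is $F_{c_1}(b/\log q)+o(1)$. The constant changes because reducers built from claws give way to reducers built from large Hamming balls.

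### 5.1 Open Problems

Our bounds do not meet when $\log q$ has order $b^{2/3}$ or more. While $\log q=o(b)$, the gap is at most $F_{c_2}-F_{c_1}+o(1)$, numerically below $0.07$. It can be much wider when $b/\log q$ is bounded. We have also not determined how the constant passes from 3 to $c_1$ when $\log q$ has order $\sqrt b$, or the optimal rate for general small $q$ that are not powers of 2.
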